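\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{Outage Capacity of Reciprocal Rayleigh Product Channels: an Exact Real Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rayleigh product model takes the hops into and out of a set of scatterers to be independent. If the signal returns through the environment it came from, reciprocity makes the second hop the transpose of the first. We show that, at every finite size, the singular values of this complex channel have the same joint law as those of a \emph{real} Rayleigh product channel with \emph{independent} hops and one more receive antenna. The identity holds for any symmetric scatterer matrix and extends to any number of layers. When all dimensions grow in proportion to the number $N$ of antennas, with fixed signal-to-noise ratio, a fixed number of layers and bounded scatterer gains, the capacity under isotropic input is within $\mc{O}(1/N)$ of a Gaussian law in total variation. In this regime reciprocity doubles the variance and raises the mean by an explicit positive constant, so it improves the outage capacity only above an explicit outage level. For fixed dimensions and an invertible scatterer matrix, we obtain the exact diversity-multiplexing tradeoff.
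\end{abstract}

\section{Introduction}

A Multi-Input Multi-Output (MIMO) link that passes through a limited number of scatterers is described by a product of Gaussian matrices~\cite{Gesbert,Muller}. The basic case is the Rayleigh product channel $\mb{\Psi}^\dag\mb{\Theta}$, where $\mb{\Theta}$ carries the signal to the scatterers and $\mb{\Psi}^\dag$ carries it to the receiver. Zheng \emph{et al.}~\cite{Zheng} point out that the two factors are independent because they represent two separate scattering environments. Sometimes there is only one. In a round trip, such as monostatic backscatter, the signal crosses the same environment in both directions, and the channel is $\mb{\Theta}^\T\mb{\Theta}$. The same matrix describes a one-way link that is mirror symmetric about the scatterers. We call it the reciprocal Rayleigh product channel, and we ask how its outage behavior differs from that of the independent model.

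The independent model is well understood. Its ergodic capacity is known for large~\cite{Hoydis} and finite~\cite{AIK} dimensions. The authors of~\cite{Zheng} used second order freeness to compute the asymptotic variance of the capacity, and they proved a Central Limit Theorem (CLT). A CLT for the correlated channel was given in~\cite{ZhangSong}, and one for two real square factors in~\cite{GNT}. Yang and Belfiore found the Diversity-Multiplexing Tradeoff (DMT) for any number of complex factors~\cite{YB2,YB}. For real and complex factors, the probability that the whole product is small has been determined in~\cite{Aoyagi,LR,Tian}. Less is known when the hops coincide. Scalar envelopes of backscatter links with correlated hops were studied in~\cite{Griffin}. Mingo and Popa~\cite{MingoPopa} proved that a unitarily invariant ensemble is asymptotically free from its transpose, also to second order in the real sense. This explains why the two models share a limiting spectrum, and it suggests that the variance doubles. It does not give the law at finite size, the constant term of the mean capacity, or the probability of deep fades.

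We answer these questions through one identity. Let $\mb{\Theta}$ be $S\times N$ complex Gaussian, and let $\mb{X}$ and $\mb{Y}$ be independent real Gaussian matrices of sizes $S\times(N+1)$ and $S\times N$, all with entries of unit variance. Then
\begin{equation}\label{eqIntro}
\mb{\Theta}^\T\mb{\Theta}\ \text{ and }\ \mb{X}^\T\mb{Y}\ \text{ have the same joint law of singular values.}
\end{equation}
For $N=S=1$, this is the duplication formula of the gamma function. For $S\to\infty$, it becomes the classical coincidence between complex symmetric Gaussian matrices and real Gaussian matrices with one extra row; see~\cite{Forrester} for these ensembles. To our knowledge, (\ref{eqIntro}) is new. Its closest relatives concern real antisymmetric products, whose spectra are determinantal and are related to complex products with half-integer parameters~\cite{Defosseux,FILZ}. Those results use explicit Harish-Chandra integrals, which are not available here. We use two other known principles. Radial Fourier analysis on a flat symmetric space depends only on its root multiplicities~\cite{deJeu}, and an invariant ensemble is determined by its diagonal entries~\cite{KieburgZhang}. We prove the case we need directly. From (\ref{eqIntro}) and its multi-layer form, we derive the large-system mean, variance and distribution of the capacity at fixed Signal-to-Noise Ratio (SNR), and the DMT at fixed dimensions. The variance formula of~\cite{Zheng} acquires a second meaning: its denominator gives the ergodic capacity gained through reciprocity.

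Section~\ref{secModel} defines the channel. Section~\ref{secStat} states the real equivalent and the asymptotic mean and variance. Section~\ref{secProof} proves the equivalence. Section~\ref{secOut} treats the outage capacity and the DMT, and Section~\ref{secConc} concludes. The remaining proofs are in the Appendices.

\emph{Notations.} A standard real or complex Gaussian matrix has independent $\mc{N}(0,1)$ or $\mc{CN}(0,1)$ entries. The superscripts $\T$ and $\dag$ denote the transpose and the conjugate transpose. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\sv(\mb{A})$ for the ordered vector of singular values. Equality in law is $\eqd$, the total variation distance is $d_{\mathrm{TV}}$, and $\Phi$ is the standard normal distribution function. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

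\section{Reciprocal Rayleigh Product MIMO Channels}\label{secModel}

\subsection{Channel Model}

An array of $n_1=N$ antennas reaches $n_{L+1}=S$ scatterers in $L\ge1$ hops, through intermediate layers of sizes $n_2,\ldots,n_L$. Hop $\ell$ is a standard complex Gaussian matrix $\mb{\Theta}_\ell$ of size $n_{\ell+1}\times n_\ell$, and these $L$ matrices are independent. The last layer reflects the signal through a deterministic complex $S\times S$ matrix $\mb{C}=\mb{C}^\T$, with singular values $c_1,\ldots,c_S$ normalized by $\sum_s c_s^2=S$. The signal then retraces its path, so that
\begin{equation}\label{eqH}
\mb{H}=\mb{\Theta}_1^\T\cdots\mb{\Theta}_L^\T\,\mb{C}\,\mb{\Theta}_L\cdots\mb{\Theta}_1 .
\end{equation}
We compare (\ref{eqH}) with the channel
\begin{equation}\label{eqHind}
\mb{H}_{\ind}=\mb{\Psi}_1^\T\cdots\mb{\Psi}_L^\T\,\mb{C}\,\mb{\Theta}_L\cdots\mb{\Theta}_1,
\end{equation}
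where the $\mb{\Psi}_\ell$ are independent copies of the $\mb{\Theta}_\ell$. For $L=1$ and $\mb{C}=\mb{I}_S$, (\ref{eqHind}) is the channel of~\cite{Zheng} with $N$ antennas at each end.

\subsection{Signal Model and Channel Capacity}

The received vector is $\mb{y}=\sqrt{g}\,\mb{H}\mb{x}+\mb{n}$, with independent input and noise $\mb{x},\mb{n}\sim\mc{CN}(0,\mb{I}_N)$. The channel is quasi-static and known to the receiver. In terms of the SNR $\gamma>0$, we set
\begin{equation*}
g=\frac{\gamma N}{S\,n_1^2\cdots n_L^2}
\end{equation*}
for both models. For $L=1$ this is the normalization of~\cite{Zheng}. As in that paper, the instantaneous capacity means the mutual information with this isotropic input,
\begin{equation*}
\mc{I}=\log\det\left(\mb{I}_N+g\mb{H}^\dag\mb{H}\right).
\end{equation*}
The outage probability at rate $r$ is $P_{\mathrm{out}}(r)=\Pr\{\mc{I}\le r\}$, and the outage capacity $\mc{I}^{\mathrm{out}}(\epsilon)$ is the $\epsilon$-quantile of $\mc{I}$. The subscript ``ind'' marks the corresponding quantities for (\ref{eqHind}).

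\section{Statistics of Channel Capacity}\label{secStat}

We first replace the reciprocal channel by an exactly equivalent channel with independent factors. We then give the mean and variance of its capacity for large dimensions.

\subsection{The Real Equivalent Channel}

Let $\mb{X}_\ell$ and $\mb{Y}_\ell$, $1\le\ell\le L$, be independent standard real Gaussian matrices of sizes $(n_{\ell+1}+1)\times(n_\ell+1)$ and $n_{\ell+1}\times n_\ell$. Let $\mb{D}$ be $\diag(c_1,\ldots,c_S)$ with a zero row appended. Define the $(N+1)\times N$ matrix
\begin{equation}\label{eqHreal}
\wt{\mb{H}}=\mb{X}_1^\T\cdots\mb{X}_L^\T\,\mb{D}\,\mb{Y}_L\cdots\mb{Y}_1 .
\end{equation}
On its return path, this channel has one more antenna and one more scatterer in each intermediate layer. The reflecting layer is unchanged.

\begin{proposition}\label{propEq}
For all dimensions and every symmetric $\mb{C}$,
\begin{equation*}
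\sv(\mb{H})\eqd\sv(\wt{\mb{H}}).
\end{equation*}
More generally, $\sv(\mb{M}+\mb{H})\eqd\sv(\wt{\mb{M}}+\wt{\mb{H}})$ whenever $\mb{M}$ is a deterministic complex symmetric $N\times N$ matrix and $\wt{\mb{M}}$ is a real $(N+1)\times N$ matrix with the same singular values.
\end{proposition}
\begin{proof}
See Section~\ref{secProof}.
\end{proof}

The matrix $\mb{M}$ allows for a direct path; we take $\mb{M}=\mb{0}$ in the applications. By Proposition~\ref{propEq}, the channels (\ref{eqH}) and (\ref{eqHreal}) have the same outage probability at every rate and SNR. They also agree under beamforming, under water-filling, and in every other metric that depends only on singular values. A first consequence is the exact high SNR law of the capacity.

\begin{corollary}\label{corDet}
Let $L=1$, $\mb{C}=\mb{I}_S$ and $S\ge N$. Then, with independent chi-square factors,
\begin{equation*}
|\det\mb{H}|^2\eqd\prod_{j=0}^{N-1}\chi^2_{S-j}\,\chi^2_{N+1-j}.
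\end{equation*}
With $\eta(x)=\int_0^1u^{x-1}(1+u)^{-1}\mathrm{d}u$, it follows that
\begin{equation*}
\lim_{\gamma\to\infty}\left(\E[\mc{I}]-\E[\mc{I}_{\ind}]\right)=\sum_{j=0}^{N-1}\big(\eta(N-j)-\eta(S-j)\big),
\end{equation*}
which is zero for $S=N$ and positive for $S>N$.
\end{corollary}
\begin{proof}
The first claim is the Bartlett decomposition of the two factors of (\ref{eqHreal}). As $\gamma\to\infty$, $\mc{I}-N\log g$ decreases to $\log|\det\mb{H}|^2$, and likewise for $\mb{H}_{\ind}$. In terms of the digamma function, $\E\log|\det\mb{H}_{\ind}|^2=\sum_j(\psi(S-j)+\psi(N-j))$. The duplication formula gives $\E\log\chi_n^2=\psi(n)-\eta(n)$ and $\E\log\chi^2_{n+1}=\psi(n)+\eta(n)$. Finally, $\eta$ is strictly decreasing.
\end{proof}

\subsection{Asymptotic Mean and Variance}

Fix $L$, $\gamma$ and a constant $K\ge1$, and consider the regime
\begin{equation}\label{eqDim}
N\to\infty,\qquad K^{-1}\le n_\ell/N\le K\quad(1\le\ell\le L+1),\qquad\|\mb{C}\|\le K.
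\end{equation}
Implied constants in this regime depend only on $L$, $\gamma$ and $K$. Let $\delta\in(0,\min_{\ell\le L}n_\ell)$ solve
\begin{equation}\label{eqDelta}
\delta=\sum_{s=1}^S\frac{tc_s^2}{1+tc_s^2},\qquad t=g\prod_{\ell=1}^L(n_\ell-\delta)^2 .
\end{equation}
There is exactly one solution, because the sum decreases to zero as $\delta$ runs through this interval. Put $\kappa=\sum_s tc_s^2/(1+tc_s^2)^2$ and
\begin{align}
\mu&=\sum_{s=1}^S\log(1+tc_s^2)+2\sum_{\ell=1}^L\left(n_\ell\log\frac{n_\ell}{n_\ell-\delta}-\delta\right),\label{eqMu}\\
\Delta&=\frac12\log\left(1+2\kappa\sum_{\ell=1}^L\frac{1}{n_\ell-\delta}\right),\label{eqGain}\\
\sigma^2&=2\sum_{\ell=1}^L\log\frac{n_\ell}{n_\ell-\delta}-2\Delta.\label{eqSigma}
\end{align}

\begin{proposition}\label{propMom}
In the regime (\ref{eqDim}), $\Delta\asymp1$, $\sigma^2\asymp1$, and
\begin{align*}
\E[\mc{I}]&=\mu+\Delta+\mc{O}(1/N),&\mathrm{Var}(\mc{I})&=2\sigma^2+\mc{O}(1/N),\\
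\E[\mc{I}_{\ind}]&=\mu+\mc{O}(1/N),&\mathrm{Var}(\mc{I}_{\ind})&=\sigma^2+\mc{O}(1/N).
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{appxMom}.
\end{proof}

The second line is included for comparison; for $L=1$ it is known~\cite{Hoydis,Zheng,ZhangSong}. In the setting of~\cite{Zheng}, both $\Delta$ and $\sigma^2$ come from the cubic equation found there.

\begin{corollary}\label{corCubic}
Let $L=1$, $\mb{C}=\mb{I}_S$ and $\zeta=N/S$. Let $\omega$ be the negative root of
$\omega^3-2\omega^2+(1-\gamma+\gamma\zeta)\omega+\gamma=0$. Then
\begin{equation}\label{eqClosed}
\sigma^2=\log\frac{\gamma(\omega-1)^2}{\gamma-\omega^2(2\omega-2)},\qquad
\Delta=\frac12\log\frac{\gamma-\omega^2(2\omega-2)}{\gamma}.
\end{equation}
\end{corollary}
\begin{proof}
Put $w=\delta/(N-\delta)$. Equation (\ref{eqDelta}) reads $w(1+w)=\gamma(1-\delta/S)$, with $\delta/S=\zeta w/(1+w)$. This is the stated cubic for $\omega=-w$, and by Descartes' rule of signs it has only one negative root. Since $\kappa=\delta(1-\delta/S)$, we have $2\kappa/(N-\delta)=2w^2(1+w)/\gamma$. Insert this and $N/(N-\delta)=1+w$ into (\ref{eqGain}) and (\ref{eqSigma}).
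\end{proof}

The first expression in (\ref{eqClosed}) is the variance in~\cite[Prop.~3]{Zheng}. The second shows that its denominator measures the gain from reciprocity. As $\gamma\to0$, $\Delta\sim\gamma$. This is the coherent backscattering effect: the diagonal entries of $\mb{\Theta}^\T\mb{\Theta}$ carry twice the power of the other entries. For $S=N$, $\Delta=\frac12\log\frac{1+3w}{1+w}$, which increases to $\frac12\log3$ as $\gamma\to\infty$. A comparison with Corollary~\ref{corDet} shows that the limits $N\to\infty$ and $\gamma\to\infty$ do not commute.

\section{Diagonal Entries and Singular Values}\label{secProof}

In this section we prove Proposition~\ref{propEq}. Let $\mc{V}_1$ be the space of complex symmetric $N\times N$ matrices, on which the unitary group acts by $\mb{A}\mapsto\mb{U}^\T\mb{A}\mb{U}$. Let $\mc{V}_2$ be the space of real $(N+1)\times N$ matrices, on which pairs of orthogonal matrices act by $\mb{A}\mapsto\mb{O}_1^\T\mb{A}\mb{O}_2$. Both are real Euclidean spaces with inner product $\langle\mb{A},\mb{B}\rangle=\mathrm{Re}\,\Tr(\mb{A}^\dag\mb{B})$, and both actions are isometric. By the Takagi factorization and the singular value decomposition, the orbit of $\mb{A}$ contains the diagonal matrix with entries $\sv(\mb{A})$. Write
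\begin{equation*}
\dg(\mb{A})=(\mathrm{Re}\,A_{11},\ldots,\mathrm{Re}\,A_{NN}).
\end{equation*}
We call a random element $\mb{A}$ of either space \emph{admissible} if its law is invariant under the group and $\E[e^{a\|\mb{A}\|_F}]<\infty$ for some $a>0$.

\begin{lemma}\label{lemDiag}
Let $\mb{A}_1\in\mc{V}_1$ and $\mb{A}_2\in\mc{V}_2$ be admissible. Then $\sv(\mb{A}_1)\eqd\sv(\mb{A}_2)$ if and only if $\dg(\mb{A}_1)\eqd\dg(\mb{A}_2)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the Gaussian measures.} Under the standard Gaussian measure of either space, the singular values have density proportional to
\begin{equation}\label{eqJac}
\prod_{i}h_ie^{-h_i^2/2}\prod_{i<j}|h_i^2-h_j^2|.
\end{equation}
For $\mc{V}_2$ this is the real Wishart density. For $\mc{V}_1$, write a skew-Hermitian matrix as $\mb{R}+\imath\mb{B}$, with $\mb{R}$ real antisymmetric and $\mb{B}$ real symmetric. It moves $\diag(\mb{h})$ with velocity $(h_i-h_j)R_{ij}+\imath(h_i+h_j)B_{ij}$. The Jacobian of the Takagi factorization is therefore proportional to $\prod_{i<j}|h_i-h_j|\prod_{i\le j}(h_i+h_j)$, which gives (\ref{eqJac}).

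\emph{Step 2: invariant polynomials.} Let $\mc{P}$ be the algebra of symmetric polynomials in $h_1^2,\ldots,h_N^2$, and let $\mc{P}_q$ be its part of degree $q$ in $\mb{h}$. Both groups realize all signed permutations of a real diagonal. Hence an invariant polynomial on $\mc{V}_i$ restricts on the real diagonal matrices to an element of $\mc{P}$, and this restriction determines it. Conversely, $\mc{P}$ is generated by the restrictions of the invariants $\Tr((\mb{A}^\dag\mb{A})^j)$. We may thus identify the invariant polynomials of both spaces with $\mc{P}$, preserving degrees.

\emph{Step 3: a common inner product.} For real homogeneous polynomials $p,p'$ of degree $q$ on $\mc{V}_i$, let $[p,p']_i=p(\partial)p'$, where the derivatives are taken in orthonormal coordinates. Let $\hat p$ be $p$ minus its orthogonal projection, in $L^2$ of the standard Gaussian measure, onto the polynomials of degree less than $q$. For a monomial $p$, $\hat p$ is a product of Hermite polynomials. Their orthogonality relations give
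\begin{equation}\label{eqWick}
[p,p']_i=\E[\hat p(\mb{G})\,\hat p'(\mb{G})],\qquad\mb{G}\text{ standard Gaussian in }\mc{V}_i .
\end{equation}
The projection commutes with the group. So for $p\in\mc{P}_q$ it equals the projection of $p$ onto $\bigoplus_{j<q}\mc{P}_j$, which is computed from the density (\ref{eqJac}) alone. Thus $\hat p$ is the same element of $\mc{P}$ for $i=1$ and $i=2$. By (\ref{eqWick}), the two forms restrict to the same inner product $[\cdot,\cdot]$ on $\mc{P}_q$.

\emph{Step 4: moments.} The function $f_{i,q}(\mb{Z})=\E[\langle\mb{Z},\mb{A}_i\rangle^q]/q!$ is an invariant homogeneous polynomial on $\mc{V}_i$. As an element of $\mc{P}_q$, it is
\begin{equation*}
f_{i,q}(\mb{h})=\E[(\mb{h}\cdot\dg(\mb{A}_i))^q]/q!.
\end{equation*}
For $p\in\mc{P}_q$ we have $p(\partial_{\mb{Z}})\langle\mb{Z},\mb{A}\rangle^q=q!\,p(\mb{A})$, and hence
\begin{equation*}
\E[p(\sv(\mb{A}_i))]=[p,f_{i,q}].
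\end{equation*}
It follows that $\dg(\mb{A}_1)$ and $\dg(\mb{A}_2)$ have the same mixed moments if and only if $\E[p(\sv(\mb{A}_1))]=\E[p(\sv(\mb{A}_2))]$ for all $p\in\mc{P}$. The latter says that the two vectors of singular values have the same mixed moments after a uniformly random signed permutation. All these vectors have an exponential moment, so their moments determine their laws.
\end{proof}

We now treat one hop. Let $\mb{B}$ be a deterministic complex symmetric $n\times n$ matrix, and let $\wt{\mb{B}}$ be a real $(n+1)\times n$ matrix with the same singular values $b_1,\ldots,b_n$. Put
\begin{equation*}
\mb{A}_1=\mb{\Theta}^\T\mb{B}\mb{\Theta}\in\mc{V}_1,\qquad\mb{A}_2=\mb{X}^\T\wt{\mb{B}}\mb{Y}\in\mc{V}_2,
\end{equation*}
where $\mb{\Theta}$ is standard complex Gaussian and $\mb{X},\mb{Y}$ are independent standard real Gaussian matrices. Both are invariant and quadratic in Gaussian variables, so both are admissible. By the left invariance of the Gaussian factors, we may assume that $\mb{B}$ and $\wt{\mb{B}}$ are diagonal with entries $b_s$. Write $\Theta_{sj}=(u_{sj}+\imath v_{sj})/\sqrt2$. Then
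\begin{equation*}
\mathrm{Re}\,(\mb{A}_1)_{jj}=\sum_{s=1}^nb_s\,\frac{u_{sj}+v_{sj}}{\sqrt2}\,\frac{u_{sj}-v_{sj}}{\sqrt2},\qquad
(\mb{A}_2)_{jj}=\sum_{s=1}^nb_sX_{sj}Y_{sj}.
\end{equation*}
The variables $(u_{sj}\pm v_{sj})/\sqrt2$ are independent standard normal, so $\dg(\mb{A}_1)\eqd\dg(\mb{A}_2)$. Lemma~\ref{lemDiag} gives $\sv(\mb{A}_1)\eqd\sv(\mb{A}_2)$.

To include the direct path, act on $\mb{M}+\mb{A}_1$ and $\wt{\mb{M}}+\mb{A}_2$ by independent Haar distributed group elements. This keeps the singular values and turns each matrix into a sum of two independent admissible terms. The randomized $\mb{M}$ and $\wt{\mb{M}}$ have the same singular values, so by Lemma~\ref{lemDiag} their diagonals have the same law. The diagonals of the two sums then have the same law, and the lemma gives $\sv(\mb{M}+\mb{A}_1)\eqd\sv(\wt{\mb{M}}+\mb{A}_2)$.

The laws just obtained depend on $\mb{B}$ and $\wt{\mb{B}}$ only through $b_1,\ldots,b_n$. Start from the pair $(\mb{C},\mb{D})$ and add the hops $\ell=L,\ldots,1$ in turn, with $n_\ell$ in the role of $N$, conditioning each time on the inner product of matrices. The direct path is added at the last step. This proves Proposition~\ref{propEq}.

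\section{Asymptotic Capacity Distribution}\label{secOut}

The real equivalent describes both the typical fluctuations of the capacity and its deep fades. We consider them in that order.

\subsection{Central Limit Theorem and Outage Capacity}

\begin{proposition}\label{propCLT}
In the regime (\ref{eqDim}),
\begin{equation*}
d_{\mathrm{TV}}\big(\mc{I},\,\mc{N}(\mu+\Delta,2\sigma^2)\big)=\mc{O}(1/N),\qquad
d_{\mathrm{TV}}\big(\mc{I}_{\ind},\,\mc{N}(\mu,\sigma^2)\big)=\mc{O}(1/N).
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{appxMom}.
\end{proof}

Since $\sigma\asymp1$, the quantiles inherit this error. For each fixed $\epsilon\in(0,1)$,
\begin{equation}\label{eqOutDiff}
\mc{I}^{\mathrm{out}}(\epsilon)-\mc{I}^{\mathrm{out}}_{\ind}(\epsilon)=\Delta+(\sqrt2-1)\,\sigma\,\Phi^{-1}(\epsilon)+\mc{O}(1/N).
\end{equation}
The leading term of (\ref{eqOutDiff}) changes sign once, at the outage level
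\begin{equation*}
\epsilon^*=\Phi\left(-(1+\sqrt2)\,\Delta/\sigma\right).
\end{equation*}
In a large system, reciprocity is therefore a gain at outage levels above $\epsilon^*$ and a loss below it. For example, take $L=1$, $\mb{C}=\mb{I}_S$ and $S=N$. At $\gamma=4$ we have $\omega=-1$, $\Delta=\frac12\log2$ and $\sigma^2=\log2$, so $\epsilon^*\approx0.16$. At $\gamma=100$ we have $\omega=-4$ and $\epsilon^*\approx0.22$. In both cases, the independent model underestimates the ergodic capacity of the reciprocal link and overestimates its $10\%$ outage capacity.

\subsection{Diversity-Multiplexing Tradeoff}

Now fix the dimensions and let $\gamma\to\infty$. Following~\cite{ZhengTse}, the diversity gain at multiplexing gain $m$ is
\begin{equation*}
d(m)=-\lim_{\gamma\to\infty}\frac{\log P_{\mathrm{out}}(m\log\gamma+1)}{\log\gamma},
\end{equation*}
where the added constant keeps the rate positive at $m=0$. For a list $\mb{k}=(k_0,\ldots,k_J)$ of positive integers, arranged in increasing order, and for $r=0,\ldots,k_0$, define
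\begin{equation}\label{eqD}
D_{\mb{k}}(r)=\min_{k_0=r_0\ge r_1\ge\cdots\ge r_J=r}\ \sum_{j=1}^J(r_{j-1}-r_j)(k_j-r_j),
\end{equation}
where the $r_j$ are integers. Interpolate linearly between consecutive integers, and define $D_{\mb{k}}$ for an unordered list by sorting it. This is the DMT of a product of independent complex Gaussian matrices with dimensions $\mb{k}$~\cite[Ths.~3.1 and~3.4]{YB}. In particular, for invertible $\mb{C}$, $d_{\ind}=D_{(S,n_1,n_1,\ldots,n_L,n_L)}$.

\begin{proposition}\label{propDMT}
If $\mb{C}$ is invertible, the DMT of the reciprocal channel is
\begin{equation*}
d(m)=\tfrac12\,D_{(S,\,n_1,\,n_1+1,\,\ldots,\,n_L,\,n_L+1)}(m),\qquad0\le m\le\min(S,n_1,\ldots,n_L).
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{appxDMT}.
\end{proof}

For $L=1$ the result is explicit. If $x\le y\le z$ and $m$ is an integer, then $D_{(x,y,z)}(m)=(x-m)(y-m)-\lfloor(x+y-z-m)_+^2/4\rfloor$~\cite{YB2}. Put $a=N-m$ and $b=\min(S-m,2a)$. At the integer points, we obtain
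\begin{equation*}
d_{\ind}(m)=ab-\left\lfloor\frac{b^2}{4}\right\rfloor,\qquad
d(m)=\frac12\left(d_{\ind}(m)+\left\lfloor\frac b2\right\rfloor\right).
\end{equation*}
Consider the two systems whose tradeoffs are plotted in~\cite{Zheng}. For $N=S=2$, reciprocity lowers the diversity gains at $m=0,1,2$ from $(3,1,0)$ to $(2,\frac12,0)$. For $N=4$ and $S=2$, it lowers them from $(7,3,0)$ to $(4,\frac32,0)$.

\section{Conclusions}\label{secConc}

In its singular values, a reciprocal Rayleigh product channel is exactly a real product channel with independent hops and a return path that is wider by one. In the proportional regime at fixed SNR, this gives a Gaussian law for the capacity with twice the variance of the independent model and a mean that is higher by $\Delta$. At fixed dimensions, it gives the whole DMT. The ergodic gain is positive in the regime (\ref{eqDim}) and nonnegative in the limit of Corollary~\ref{corDet}. We have not determined whether it is nonnegative at every finite size and SNR.

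\appendices

\section{Gaussian Approximation for Independent Factors}\label{appxGauss}

In this appendix and the next, we treat (\ref{eqHreal}) and (\ref{eqHind}) together in the regime (\ref{eqDim}). After removing the zero row of $\mb{D}$ or diagonalizing $\mb{C}$, each has the form
\begin{equation}\label{eqP}
\mb{P}=\mb{G}_1^\T\cdots\mb{G}_L^\T\,\diag(c_1,\ldots,c_S)\,\mb{G}_{2L}\cdots\mb{G}_{L+1}.
\end{equation}
The $\mb{G}_i$ are independent standard Gaussian matrices, real ($\beta=1$) or complex ($\beta=2$). Let $k_i$ be the number of columns of $\mb{G}_i$. Then $k_{L+\ell}=n_\ell$, while $k_\ell=n_\ell+1$ for (\ref{eqHreal}) and $k_\ell=n_\ell$ for (\ref{eqHind}). Put
\begin{equation*}
\mc{J}=\log\det(\mb{I}_N+g\mb{P}^\dag\mb{P}),\qquad W=\mc{J}-\E[\mc{J}],\qquad v=\mathrm{Var}(\mc{J}).
\end{equation*}
The next lemma applies the second order Poincar\'e method of Chatterjee~\cite{Chatterjee}. The letters $A$ and $a$ denote positive constants that may change from line to line.

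\begin{lemma}\label{lemGauss}
We have $v\,d_{\mathrm{TV}}(W,\mc{N}(0,v))=\mc{O}(1/N)$ and, uniformly in $|\lambda|\le1$,
\begin{equation}\label{eqMGF}
\log\E[e^{\lambda W}]=\lambda^2v/2+\mc{O}(1/N).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Derivatives.} Write $\mc{J}=f(\boldsymbol\xi)$, where $\boldsymbol\xi$ collects the underlying real standard normal variables. Let $\rho=1+\max_i\|\mb{G}_i\|/\sqrt N$. The standard bound on Gaussian operator norms gives
\begin{equation}\label{eqTail}
\Pr\{\rho\ge x\}\le e^{-aNx^2}\qquad(x\ge x_0)
\end{equation}
for a constant $x_0$. The function $F(\mb{B})=\log\det(\mb{I}+\mb{B}^\dag\mb{B})$ satisfies
\begin{equation*}
|F'(\mb{B})[\mb{Z}]|\le\|\mb{Z}\|_1\le\sqrt N\|\mb{Z}\|_F,\qquad|F''(\mb{B})[\mb{Z},\mb{Z}]|\le6\|\mb{Z}\|_F^2,
\end{equation*}
because $\|\mb{B}(\mb{I}+\mb{B}^\dag\mb{B})^{-1}\|\le1/2$ and $\|\mb{B}(\mb{I}+\mb{B}^\dag\mb{B})^{-1/2}\|\le1$. Take $\mb{B}=\sqrt g\,\mb{P}$ and note that $\sqrt g\asymp N^{-L}$. Along a line of unit speed in $\boldsymbol\xi$, the product rule gives $\|\dot{\mb{B}}\|_F\le A\rho^{2L}/\sqrt N$. Each term of $\ddot{\mb{B}}$ contains two factors of Frobenius norm at most one, so $\|\ddot{\mb{B}}\|_1\le A\rho^{2L}/N$. Hence
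\begin{equation}\label{eqDer}
|\nabla f|\le A\rho^{2L},\qquad\|\nabla^2f\|\le A\rho^{4L}/N.
\end{equation}
In particular, $v\le A$ by the Gaussian Poincar\'e inequality.

\emph{Exponential moments.} We claim that $\E[e^{2|W|}]\le A$. Since $0\le f\le N\log(1+A\rho^{4L})$, we have $|W|\le AN\rho$. By (\ref{eqTail}), there is a constant $x_1$ such that $\E[e^{2|W|};\rho>x_1]\le1/2$. On the convex set $\{\rho\le x_1\}$, $f$ has a bounded Lipschitz constant. Extend it from this set to a function $\bar f$ on the whole space with the same constant. Gaussian concentration gives $\E[e^{2|\bar f-\E\bar f|}]\le A$. The variables $f$ and $\bar f$ have bounded variances and agree with probability at least $1/2$, so $|\E f-\E\bar f|\le A$. The claim follows.

\emph{The covariance identity.} Let $\boldsymbol\xi'$ be an independent copy of $\boldsymbol\xi$, and set
\begin{equation*}
\tau=\int_0^1\nabla f(\boldsymbol\xi)\cdot\nabla f\big(u\boldsymbol\xi+\sqrt{1-u^2}\,\boldsymbol\xi'\big)\,\mathrm{d}u.
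\end{equation*}
Gaussian integration by parts gives $\E[W\phi(W)]=\E[\tau\phi'(W)]$ for Lipschitz $\phi$, and also for $\phi(x)=e^{\lambda x}$, since $e^{\lambda f}$ grows polynomially. In particular $\E[\tau]=v$. Applying the Poincar\'e inequality to the integrand and using (\ref{eqDer}), we find
\begin{equation*}
\mathrm{Var}(\tau)^{1/2}\le2\,\E[|\nabla f|^4]^{1/4}\,\E[\|\nabla^2f\|^4]^{1/4}=\mc{O}(1/N).
\end{equation*}
Stein's bound $d_{\mathrm{TV}}(W,\mc{N}(0,v))\le2\E|\tau-v|/v$, see~\cite{Chatterjee}, proves the first assertion. For $M(\lambda)=\E[e^{\lambda W}]$, the Cauchy--Schwarz inequality gives
\begin{equation*}
M'(\lambda)=\lambda\E[\tau e^{\lambda W}]=\lambda vM(\lambda)+\mc{O}(1/N).
\end{equation*}
Divide by $M(\lambda)\ge1$ and integrate to obtain (\ref{eqMGF}).
\end{proof}

\section{Proof of Propositions~\ref{propMom} and~\ref{propCLT}}\label{appxMom}

By (\ref{eqMGF}), two exponential moments of $\mc{J}$ determine its mean and variance up to $\mc{O}(1/N)$. The moments of orders $1$ and $-\beta/2$ reduce to integrals over $2L$ variables. Let $e_q$ denote the $q$-th elementary symmetric function.

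\begin{lemma}\label{lemExact}
Let $\alpha_i$ be the squared norm of a standard Gaussian vector of length $k_i$ over the field of (\ref{eqP}), independently for $1\le i\le2L$. Then
\begin{align}
\E[e^{\mc{J}}]&=\sum_{q\ge0}g^qe_q(c_1^2,\ldots,c_S^2)\prod_{i=1}^{2L}k_i(k_i-1)\cdots(k_i-q+1),\label{eqPos}\\
\E[e^{-\beta\mc{J}/2}]&=\E\left[\prod_{s=1}^S(1+gc_s^2\alpha_1\cdots\alpha_{2L})^{-\beta/2}\right].\label{eqNeg}
\end{align}
\end{lemma}
\begin{proof}
Let $\mb{B}$ be fixed, and let $\mb{G}$ be standard Gaussian with $k$ columns. By the Cauchy--Binet formula, each principal minor of order $q$ of $\mb{G}^\dag\mb{B}^\dag\mb{B}\mb{G}$ has mean $q!\,e_q(\mb{B}^\dag\mb{B})$, where $e_q$ is evaluated at the eigenvalues. Thus $\E[e_q(\mb{G}^\dag\mb{B}^\dag\mb{B}\mb{G})]=\binom kq q!\,e_q(\mb{B}^\dag\mb{B})$.

Next, let $\mb{u}$ be an independent standard Gaussian vector of length $k$. Given $\mb{u}$, the vector $\mb{G}\mb{u}/|\mb{u}|$ is standard Gaussian. Hence
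\begin{equation*}
\E\det(\mb{I}+g\mb{G}^\dag\mb{B}^\dag\mb{B}\mb{G})^{-\beta/2}=\E\,e^{-\beta g|\mb{B}\mb{G}\mb{u}|^2/2}=\E\det(\mb{I}+g|\mb{u}|^2\mb{B}^\dag\mb{B})^{-\beta/2}.
\end{equation*}
Use these two identities to remove the right factors of (\ref{eqP}) one at a time. Then transpose and remove the others.
\end{proof}

\emph{The saddle point.} For $\mb{y}\in\mathbb{R}^{2L}$ define
\begin{equation*}
\Lambda(\mb{y})=\sum_{i}k_i(e^{y_i}-1-y_i)+\sum_s\log\Big(1+gc_s^2\prod_ik_ie^{y_i}\Big).
\end{equation*}
This function is strictly convex and tends to infinity. Let $\mb{y}^*$ be its minimizer, $\mu_{\mb{k}}=\Lambda(\mb{y}^*)$, $z_i=k_ie^{y_i^*}$ and $t_{\mb{k}}=g\prod_iz_i$. The stationarity equations are
\begin{equation}\label{eqStat}
z_i=k_i-\delta_{\mb{k}},\qquad\delta_{\mb{k}}=\sum_s\frac{t_{\mb{k}}c_s^2}{1+t_{\mb{k}}c_s^2}.
\end{equation}
The Hessian at $\mb{y}^*$ is $\diag(z_i)+\kappa_{\mb{k}}\mb{1}\mb{1}^\T$, where $\kappa_{\mb{k}}=\sum_st_{\mb{k}}c_s^2/(1+t_{\mb{k}}c_s^2)^2$. Define
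\begin{equation}\label{eqSigk}
\sigma_{\mb{k}}^2=\log\frac{\prod_ik_i}{\det\nabla^2\Lambda(\mb{y}^*)}=\log\frac{\prod_i(1+\delta_{\mb{k}}/z_i)}{1+\kappa_{\mb{k}}\sum_i1/z_i}.
\end{equation}

From $\delta_{\mb{k}}\le gS\prod_iz_i\le Az_j$ we get $z_j\asymp N$ for every $j$. Hence $t_{\mb{k}}\asymp1$. Since $c_s\le K$ and $\sum_sc_s^2=S$, it follows that $\delta_{\mb{k}}\asymp\kappa_{\mb{k}}\asymp N$. Moreover $\kappa_{\mb{k}}\le\delta_{\mb{k}}$, so the numerator on the right of (\ref{eqSigk}) exceeds the denominator by at least $\delta_{\mb{k}}^2/(z_1z_2)$. Thus $\sigma_{\mb{k}}^2\asymp1$. The function $\Lambda/N$ is analytic and bounded in a complex neighborhood of $\mb{y}^*$ of fixed size, and its Hessian at $\mb{y}^*$ is bounded below. The two applications of Laplace's method that follow therefore have a uniform relative error $\mc{O}(1/N)$.

\emph{The negative moment.} Substitute $\alpha_i=k_ie^{y_i}$ in (\ref{eqNeg}). The variable $\beta\alpha_i/2$ is gamma distributed with shape $\beta k_i/2$, so Stirling's formula gives
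\begin{equation*}
\E[e^{-\beta\mc{J}/2}]=(1+\mc{O}(1/N))\prod_i\sqrt{\frac{\beta k_i}{4\pi}}\int_{\mathbb{R}^{2L}}e^{-\beta\Lambda(\mb{y})/2}\,\mathrm{d}\mb{y}.
\end{equation*}
By convexity, $\Lambda(\mb{y})-\mu_{\mb{k}}\ge aN|\mb{y}-\mb{y}^*|$ outside a small fixed ball around $\mb{y}^*$. Laplace's method yields
\begin{equation}\label{eqNegAs}
\log\E[e^{-\beta\mc{J}/2}]=-\beta\mu_{\mb{k}}/2+\sigma_{\mb{k}}^2/2+\mc{O}(1/N).
\end{equation}

\emph{The positive moment.} In (\ref{eqPos}), insert
\begin{equation*}
k_i(k_i-1)\cdots(k_i-q+1)=\frac{k_i!}{2\pi\imath}\oint_{|z|=z_i}e^zz^{q-k_i-1}\,\mathrm{d}z
\end{equation*}
and sum over $q$. With Stirling's formula, this gives
\begin{equation*}
\E[e^{\mc{J}}]=(1+\mc{O}(1/N))\prod_i\sqrt{\frac{k_i}{2\pi}}\int_{[-\pi,\pi]^{2L}}e^{\Lambda(\mb{y}^*+\imath\boldsymbol\theta)}\,\mathrm{d}\boldsymbol\theta,
\end{equation*}
where $e^\Lambda$ is entire. The integrand has modulus at most $\exp(\mu_{\mb{k}}-\sum_iz_i(1-\cos\theta_i))$, so only a neighborhood of $\boldsymbol\theta=\mb{0}$ contributes. Laplace's method yields
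\begin{equation}\label{eqPosAs}
\log\E[e^{\mc{J}}]=\mu_{\mb{k}}+\sigma_{\mb{k}}^2/2+\mc{O}(1/N).
\end{equation}

\emph{Mean and variance.} Put $b=\E[\mc{J}]-\mu_{\mb{k}}$. Comparing (\ref{eqNegAs}) and (\ref{eqPosAs}) with (\ref{eqMGF}), we obtain
\begin{equation*}
b+\frac v2=\frac{\sigma_{\mb{k}}^2}{2}+\mc{O}(1/N),\qquad-\frac{\beta b}{2}+\frac{\beta^2v}{8}=\frac{\sigma_{\mb{k}}^2}{2}+\mc{O}(1/N).
\end{equation*}
The solution is
\begin{equation}\label{eqbv}
v=\frac2\beta\,\sigma_{\mb{k}}^2+\mc{O}(1/N),\qquad b=\left(\frac12-\frac1\beta\right)\sigma_{\mb{k}}^2+\mc{O}(1/N).
\end{equation}

For the independent channel, $\beta=2$ and $k_\ell=k_{L+\ell}=n_\ell$. Then (\ref{eqStat}) is (\ref{eqDelta}), and $\mu_{\mb{k}}$, $\kappa_{\mb{k}}$, $\sigma_{\mb{k}}^2$ equal $\mu$, $\kappa$, $\sigma^2$. This proves the statements on $\mc{I}_{\ind}$ in Proposition~\ref{propMom}, together with $\Delta\asymp1$ and $\sigma^2\asymp1$.

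For the reciprocal channel, Proposition~\ref{propEq} gives $\mc{I}\eqd\mc{J}$ with $\beta=1$ and with $k_1,\ldots,k_L$ each increased by one. Regard the $k_i$ as real variables, with $g$ fixed. Differentiating (\ref{eqStat}) and the minimum value of $\Lambda$ gives
\begin{equation*}
\frac{\partial\delta_{\mb{k}}}{\partial k_i}=\frac{\kappa_{\mb{k}}/z_i}{1+\kappa_{\mb{k}}\sum_j1/z_j}\in[0,1],\qquad\frac{\partial\mu_{\mb{k}}}{\partial k_i}=\log\frac{k_i}{z_i}.
\end{equation*}
Under this change of the $k_i$, the quantities $\delta_{\mb{k}}$, $z_i$ and $\kappa_{\mb{k}}$ therefore move by $\mc{O}(1)$. Consequently $\sigma_{\mb{k}}^2=\sigma^2+\mc{O}(1/N)$ and
\begin{equation*}
\mu_{\mb{k}}=\mu+\sum_{\ell=1}^L\log\frac{n_\ell}{n_\ell-\delta}+\mc{O}(1/N)=\mu+\Delta+\frac{\sigma^2}{2}+\mc{O}(1/N),
\end{equation*}
where we used (\ref{eqSigma}). Now (\ref{eqbv}) gives $\E[\mc{I}]=\mu+\Delta+\mc{O}(1/N)$ and $\mathrm{Var}(\mc{I})=2\sigma^2+\mc{O}(1/N)$. This proves Proposition~\ref{propMom}.

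In both cases $v\asymp1$ for large $N$, so Lemma~\ref{lemGauss} gives $d_{\mathrm{TV}}(\mc{J},\mc{N}(\E[\mc{J}],v))=\mc{O}(1/N)$. Changing the mean and variance of this normal law by $\mc{O}(1/N)$ moves it by $\mc{O}(1/N)$ in total variation. This proves Proposition~\ref{propCLT}.

\section{Proof of Proposition~\ref{propDMT}}\label{appxDMT}

We use the following known results.
\begin{enumerate}
\item[(i)] The function $D_{\mb{k}}$ is convex, the differences $D_{\mb{k}}(r)-D_{\mb{k}}(r+1)$ are positive integers, and $D_{(\mb{k},s)}(0)=\min_r\{D_{\mb{k}}(r)+sr\}$ for every positive integer $s$~\cite[Ths.~3.1 and~3.4]{YB}.
\item[(ii)] If $\mb{P}$ is a product of independent standard real Gaussian matrices with dimensions $\mb{k}$, then $\E[e^{-x\|\mb{P}\|_F^2}]=x^{-D_{\mb{k}}(0)/2+o(1)}$ as $x\to\infty$. This exponent is due to~\cite{Aoyagi} and~\cite[Th.~8.6]{LR}; the stated form follows from~\cite[Th.~C]{Tian}.
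\item[(iii)] The law of the nonzero singular values of such a product does not depend on the order of the dimensions~\cite{IK}.
\end{enumerate}

By Proposition~\ref{propEq}, we may work with (\ref{eqHreal}). Since $\mb{C}$ is invertible, the density of $\diag(c_s)\mb{Y}_L$ lies between constant multiples of the densities of $(\min_sc_s)\mb{Y}_L$ and $(\max_sc_s)\mb{Y}_L$. Let $\mb{k}=(k_0,\ldots,k_J)$ be the list in Proposition~\ref{propDMT}, sorted in increasing order, and write $D=D_{\mb{k}}$. Let $\mb{P}=\mb{G}_J\cdots\mb{G}_1$, with $\mb{G}_j$ standard real Gaussian of size $k_j\times k_{j-1}$. In view of (iii), it suffices to show that for each fixed $a>0$,
\begin{equation}\label{eqGoal}
p(\gamma):=\Pr\{\det(\mb{I}+a\gamma\mb{P}^\T\mb{P})\le e\gamma^m\}=\gamma^{-D(m)/2+o(1)}.
\end{equation}
Write $m=r+u$, with an integer $0\le r<k_0$ and $u\in[0,1]$.

\emph{Upper bound.} Put $s=D(r)-D(r+1)$, and let $\mb{G}$ be an independent standard real Gaussian matrix of size $s\times k_J$. By (ii),
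\begin{equation*}
\E\det(\mb{I}+a\gamma\mb{P}^\T\mb{P})^{-s/2}=\E\,e^{-a\gamma\|\mb{G}\mb{P}\|_F^2/2}=\gamma^{-D_{(\mb{k},s)}(0)/2+o(1)}.
\end{equation*}
The convex function $D$ has slope $-s$ on $[r,r+1]$, so (i) gives $D_{(\mb{k},s)}(0)=D(m)+sm$. Markov's inequality yields $p(\gamma)\le\gamma^{-D(m)/2+o(1)}$.

\emph{Lower bound.} We construct an outage event in Bartlett coordinates, as is done for $m=0$ in~\cite{Tian}. Successive QR decompositions show that $\mb{P}$ has the same singular values as $\mb{T}_J\cdots\mb{T}_1$. Here the $\mb{T}_j$ are upper triangular $k_0\times k_0$ matrices with independent entries, $T_j(i,i)\sim\chi_{k_j-i+1}$ and $T_j(i,i')\sim\mc{N}(0,1)$ for $i<i'$. Give the position $\nu=(j,i,i')$ the weight $w_\nu=k_j-i+1$ if $i=i'$, and $w_\nu=1$ if $i<i'$. The entry $T_\nu$ at this position satisfies $\Pr\{|T_\nu|\le x\}\asymp x^{w_\nu}$ for $0<x\le1$.

For a minimizing sequence $(r_j)$ of $D(r)$ in (\ref{eqD}), let
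\begin{equation*}
\mc{E}_r=\{(j,i,i'):r_j<i\le i'\le r_{j-1}\}.
\end{equation*}
The weights in block $j$ add up to $(r_{j-1}-r_j)(k_j-r_j)$, so $\mc{E}_r$ has total weight $D(r)$. Define $\mc{E}_{r+1}$ in the same way, and set
\begin{equation*}
\lambda_\nu=(1-u)\,\mb{1}(\nu\in\mc{E}_r)+u\,\mb{1}(\nu\in\mc{E}_{r+1}).
\end{equation*}
For fixed $\varepsilon\in(0,1)$ and $\gamma\ge1$, consider the event that $|T_\nu|\le\varepsilon\gamma^{-\lambda_\nu/2}$ for all $\nu$. Its probability is at least a constant times $\gamma^{-D(m)/2}$.

By the Cauchy--Binet formula, a minor of order $q\ge1$ of $\mb{T}_J\cdots\mb{T}_1$ is a signed sum of a bounded number of monomials. Each monomial corresponds to $q$ vertex-disjoint paths $i_0\ge i_1\ge\cdots\ge i_J$, and each path contributes $\prod_jT_j(i_j,i_{j-1})$. If a path avoids $\mc{E}_r$, then induction on $j$ gives $i_j\le r_j$, so $i_J\le r$. The $q$ endpoints are distinct, so at least $q-r$ of the paths meet $\mc{E}_r$. Likewise, at least $q-r-1$ of them meet $\mc{E}_{r+1}$. The sum of $\lambda_\nu$ over a monomial is thus at least
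\begin{equation*}
(1-u)(q-r)+u(q-r-1)=q-m.
\end{equation*}
On our event, every squared minor of order $q$ is therefore at most $A\varepsilon\gamma^{m-q}$, where $A$ does not depend on $\varepsilon$ or $\gamma$. Summing over all minors gives $\det(\mb{I}+a\gamma\mb{P}^\T\mb{P})\le1+A'\varepsilon\gamma^m$, with another such constant $A'$. For small $\varepsilon$ this is at most $e\gamma^m$. Hence $p(\gamma)$ is at least a constant times $\gamma^{-D(m)/2}$, which completes the proof of (\ref{eqGoal}).

\end{document}
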